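\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\I}{\mathbb{I}}

\title{Testing additivity in censored regression\\ under insufficient follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of additivity for a $k$-H\"older regression function $E(\psi(Y)\mid\X)$ of $d\ge2$ covariates, when the lifetime $Y$ is independently right censored and exceeds the end of follow-up $\tau$ with probability at most $\pi$. The design density is H\"older and bounded below, the censoring law has a single atom, at $\tau$, and $\psi$ is bounded and nonconstant on each side of $\tau$. We determine the minimax $L_2$ separation rate up to constants, uniformly in $\pi$. Logarithmic factors aside, it is
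\[
n^{-\frac{2k}{4k+d}}+\pi^{\frac{2k+d}{2k+2d}}+\min\big\{\pi^{\frac12},(\pi/n)^{\frac{k}{2k+d}}\big\}.
\]
The first term is the usual testing rate and the second comes from the loss of identification. The third dominates both on a range of $\pi$ exactly when $d>(1+\sqrt5)k$. A single test attains the rate without knowledge of $\pi$.
\end{abstract}

\noindent{\it Key words:} additive model; censored regression; insufficient follow-up; minimax testing; moment matching.

\section{Introduction and motivations}

An additive regression function can be estimated at a one-dimensional rate, whatever the number of covariates (\citet{Stone}). It is therefore useful to know how well additivity can be checked from the data. For complete observations the answer is classical: departures of smoothness $k$ in dimension $d$ are detectable at $L_2$ distance $n^{-2k/(4k+d)}$ and no closer (see \citet{Ingster} for signal detection, and \citet{ADS} for additivity in white noise).

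For a right-censored response, \citet{DV} proposed a quadratic statistic built on inverse probability of censoring weights, and studied its law under the null hypothesis. Their condition $({\bf A})$ requires that the transformed response vanish late in the study, or that all lifetimes end before the follow-up does. The second requirement is a form of \emph{sufficient follow-up} (\citet{MZ}), and it fails in any study that closes with subjects still alive. We determine here how far it can be relaxed. We give a lower bound for all tests in terms of the probability of outliving the study, and a test that attains it.

The closest earlier results concern tolerant testing, where the null hypothesis is enlarged to a ball (see \citet{CJKL}, \citet{KMWB} and the references there). They exhibit a range of radii which costs nothing, followed in some norms by an intermediate regime. Our problem differs in that the perturbation is bounded pointwise by an unknown rough function, which is itself observed through rare events. Several of our tools are borrowed. Lower bounds by moment matching are found in \citet{LNS}, \citet{JN} and \citet{CL}, and Chebyshev weights on small counts in \citet{WY}. For $k=1$, the exponent of our identification term appears in \citet{ZW}, for estimation from corrupted data. To our knowledge, the third term of the rate is new, as are the matching bounds.

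Let $(Y,C,\X),(Y_1,C_1,\X_1),\dots$ be independent and identically distributed, with $Y\ge0$, $0\le C\le\tau$ and $\X\in[0,1]^d$, $d\ge2$. We observe $(\X_i,Z_i,\delta_i)_{1\le i\le n}$, where $Z_i=\min\{Y_i,C_i\}$ and $\delta_i=\I_{\{Y_i\le C_i\}}$. Write $F(t)=P(Y>t)$ and $G(t)=P(C>t)$, and let $f$ be the density of $\X$. A subject with $Z_i=\tau$ and $\delta_i=0$ is called a \emph{survivor}. For a given function $\psi$, set
\[
m_\psi(\x)=E(\psi(Y)\mid\X=\x),\qquad w(\x)=P(Y>\tau\mid\X=\x).
\]
With $\|\cdot\|$ the norm of $L_2([0,1]^d)$, let $\Delta(m)$ be the infimum of $\|m-a\|$ over the additive functions $a(\x)=\sum_la_l(x_l)$. The null hypothesis is
\[
H_0:\quad\Delta(m_\psi)=0 .
\]
For $k>0$, let $\Sigma(k,M)$ be the set of functions on $[0,1]^d$ whose derivatives of order at most $k_0=\lceil k\rceil-1$ are bounded by $M$, those of order $k_0$ being $(k-k_0)$-H\"older with constant $M$. Put $\pi_n=(\log n)^2(\log n/n)^{2k/d}$, $\sigma_n(0)=0$ and
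\begin{equation}\label{sigma}
\sigma_n(\pi)=
\begin{cases}
\sqrt\pi\,\min\Big\{1,\dfrac{\log(e\pi_n/\pi)}{\log n}\Big\},&0<\pi<\pi_n,\\[8pt]
\Big(\dfrac{\pi}{n\log n}\Big)^{k/(2k+d)},&\pi\ge\pi_n .
\end{cases}
\end{equation}
The ratio $\sigma_n(\pi)/\sqrt\pi$ is continuous, nonincreasing and at most $1$, and it equals $1/\log n$ at $\pi_n$. The rate we shall obtain when $F(\tau)\le\pi$ is
\begin{equation}\label{rate}
r_n(\pi)=n^{-2k/(4k+d)}+\pi^{(2k+d)/(2k+2d)}+\sigma_n(\pi).
\end{equation}

The last term has a simple heuristic explanation. A cube of side $h$ holds about $nh^d$ observations. If $w$ is of order $W=\min\{1,1/(nh^d)\}$ on it, the cube will often show no survivor, although its observable mean may be shifted by $W$. Such cubes can fill a proportion $\pi/W$ of the design. They then create a spurious squared signal of size $\pi W$, which can mimic a true interaction of squared size $h^{2k}$. Equating the two gives $\sigma_n(\pi)$, up to logarithms.

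We now build the test. Fix a level $\alpha\in(0,1/3)$, let $M$ and $g_0$ be the constants of Section 2, and split the sample into six blocks of size $n_1=\lfloor n/6\rfloor$. If $J$ is the number of survivors in the first block, set
\[
\hat\pi=\min\Big\{1,\frac{8(J+1)}{\alpha g_0n_1}\Big\}.
\]
For a constant $\kappa\ge M$ chosen in Section 4, define
\begin{equation}\label{tuning}
\rho=r_n(\hat\pi),\quad h=1/\lceil\rho^{-1/k}\rceil,\quad N=n_1h^d/2,\quad A=\kappa\rho^2/\hat\pi,\quad\lambda=NA .
\end{equation}
The second block gives the Kaplan--Meier estimator $\hat G$ of $G$, and we use the responses
\[
V_i=\frac{\delta_i\psi(Z_i)}{\max\{\hat G(Z_i-),g_0\}}
\]
in the remaining blocks. Let $\mathcal N$ be a smallest subset of the additive members of $\Sigma(k,M)$ which approximates each of them uniformly within $n^{-k/(2k+1)}$. Let $\hat a$ minimize $\sum_i(V_i-a(\X_i))^2$ over $a\in\mathcal N$, the sum running over the third block.

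In each of the last three blocks, we keep an independent Poisson number of observations, with mean $n_1/2$. We accept $H_0$ if one of these numbers exceeds $n_1$. Partition $[0,1]^d$ into $D=h^{-d}$ cubes $I$ of side $h$. Let $\Phi_I$ be the vector formed by an orthonormal basis of the polynomials of degree at most $k_0$, for the uniform probability on $I$. From the fourth block, compute
\[
\hat\theta_I=\frac1N\sum_{i:\,\X_i\in I}\Phi_I(\X_i)\big(V_i-\hat a(\X_i)\big).
\]
Let $\hat\theta'_I$ be the same vector computed from the fifth block, and let $K_I$ be the number of survivors of the sixth block with covariate in $I$. Our statistic is
\begin{equation}\label{stat}
S_n=\frac1D\sum_I\Omega(K_I)\;\hat\theta_I\cdot\hat\theta'_I ,
\end{equation}
with the weights
\begin{equation}\label{weights}
\Omega(j)=
\begin{cases}
(1-1/\lambda)^j,&\lambda\ge1,\\
\lambda^{-j}P_q^{(j)}(0),&\lambda<1,
\end{cases}
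\qquad
P_q(z)=\frac{1-\mathsf T_q(1-2z/q^2)}{2z},\quad q=\big\lceil\sqrt{M/A}\,\big\rceil .
\end{equation}
Here $\mathsf T_q$ is the Chebyshev polynomial of degree $q$, and $0^0=1$. When $\lambda\ge1$, the weights discount the cubes with many survivors. When $\lambda<1$, they may be negative, so that the cubes where a survivor was seen compensate for those where one was missed.

\section{Hypotheses and Results}

Fix $k>0$, $d\ge2$, $M\ge2$ and $g_0\in(0,1]$. We consider the following conditions.
\begin{itemize}
\item[$(C.1)$] $C$ is independent of $(\X,Y)$.
\item[$(C.2)$] $C$ has no atom in $[0,\tau)$, and $P(C=\tau)\ge g_0$.
\item[$(C.3)$] $\psi$ is measurable and $|\psi|\le1$.
\item[$(C.4)$] $m_\psi\in\Sigma(k,M)$.
\item[$(F.1)$] $f\in\Sigma(k,M)$ and $f\ge1/M$ on $[0,1]^d$.
\end{itemize}
For the lower bound, $\psi$ has to vary both during and after the study.
\begin{itemize}
\item[$(P.1)$] $\psi$ is constant neither on $[0,\tau]$ nor on $(\tau,\infty)$.
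\end{itemize}
This covers the ordinary regression of a lifetime with values in $[0,1]$ when $0<\tau<1$.

\begin{remark}\rm
As in \citet{DV}, the only feature of the conditional law of $Y$ which is assumed smooth is $m_\psi$. In particular $w$ is merely measurable, and the lower bound $\sigma_n(\pi)$ uses this freedom. We shall not need the limit theorem of that paper.
\end{remark}

Our first result applies to all tests $\varphi$, even those that know the laws of $\X$ and $C$.

\begin{theorem}\label{lower}
Assume $(C.3)$ and $(P.1)$, and fix any law on $[0,\tau]$ for $C$. Let $\mathcal Q(\pi)$ be the set of laws of $(Y,C,\X)$ with this censoring law, with $\X$ uniform, and satisfying $(C.1)$, $(C.4)$ and $F(\tau)\le\pi$. Set
\[
\mathcal E_n(\pi,r)=\inf_\varphi\Big\{\sup_{P\in\mathcal Q(\pi),\ \Delta(m_\psi)=0}E\varphi\ +\sup_{P\in\mathcal Q(\pi),\ \Delta(m_\psi)\ge r}E(1-\varphi)\Big\}.
\]
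There are $c>0$ and $n_0$, depending only on $k,d,\psi,\tau,\alpha$, such that
\[
\mathcal E_n\big(\pi,c\,r_n(\pi)\big)\ge1-\alpha\qquad\mbox{for all }n\ge n_0\mbox{ and }\pi\in[0,1].
\]
\end{theorem}

\begin{theorem}\label{upper}
There are $\kappa,\kappa',c'$ and $n_0$, depending only on $k,d,M,g_0,\alpha$, with the following property. For $n\ge n_0$ and every law satisfying $(C.1$-$4)$ and $(F.1)$, the test which rejects when $S_n>\kappa'\rho^2$ does so with probability at most $\alpha$ under $H_0$, and with probability at least $1-\alpha$ if $\Delta(m_\psi)\ge c'\,r_n(F(\tau))$.
\end{theorem}

Consider the laws satisfying $(C.1$-$4)$, $(F.1)$ and $F(\tau)\le\pi$. Let $r_n^*(\pi)$ be the infimum of the numbers $r$ for which some test of $H_0$ against $\Delta(m_\psi)\ge r$ has both error probabilities at most $\alpha$ over these laws.

\begin{corollary}\label{cor}
Under $(C.3)$ and $(P.1)$, $r_n^*(\pi)\asymp r_n(\pi)$ as $n\to\infty$, uniformly in $\pi\in[0,1]$. If $\pi$ varies with $n$, then $r_n^*(\pi)=\mathcal O(n^{-2k/(4k+d)})$ if and only if $\pi=\mathcal O(\bar\pi_n)$, where
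\[
\bar\pi_n=
\begin{cases}
n^{-\frac{4k(k+d)}{(4k+d)(2k+d)}},&d\le(1+\sqrt5)k,\\[2pt]
n^{-\frac{d}{4k+d}}\log n,&(1+\sqrt5)k<d<4k,\\[2pt]
n^{-\frac12}(\log n/\log\log n)^2,&d=4k,\\[2pt]
n^{-\frac{4k}{4k+d}},&d>4k .
\end{cases}
\]
The term $\sigma_n$ can be dropped from (\ref{rate}) without changing its order, uniformly in $\pi$, if and only if $d\le(1+\sqrt5)k$.
\end{corollary}

For instance, let $k=1$ and $d=6$, and ignore logarithms. As $\pi$ grows, the rate is successively $n^{-1/5}$, $\pi^{1/2}$, $(\pi/n)^{1/8}$ and $\pi^{4/7}$. The transitions occur at $\pi=n^{-2/5}$, $n^{-1/3}$ and $n^{-7/25}$. Inside the two middle ranges, there are separations at which no test works, although one would with complete follow-up, and one would with the same follow-up and unlimited data.

\begin{remark}\rm
Theorem \ref{lower} includes the continuous censoring laws of \citet{DV}. Theorem \ref{upper} can be used for such laws after censoring the data again at a time $\tau$ with $G(\tau)\ge g_0$. We claim optimality only under $(C.2)$. The smoothness $k$ is taken as known, and no attempt is made to optimize the constants.
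\end{remark}

In the proofs, $n$ is large, and $a\lesssim b$ means that $a/b$ is bounded by a constant depending only on the quantities listed in the theorem being proved. We write $\nu=2d/(2k+d)\in(0,2)$. Note that
\begin{equation}\label{pirho}
r\ge\pi^{(2k+d)/(2k+2d)}\quad\Longleftrightarrow\quad\pi\le r^{1+\nu/2}.
\end{equation}

\section{Proof of Theorem \ref{lower}}

The main ingredient is the following lemma. It says that a symmetric pair of points at distance of order $\xi$ outside the corner of a square can be imitated from inside, at a cost which is quadratic in $\xi$.

\begin{lemma}\label{priors}
Let $q\ge1$ be an integer and $0<\xi\le1/(16q^3)$. There are probability measures $\Pi_0$ on $[0,1]^2$ and $\Pi_1$ on $[0,1]^2\cup\{\pm(\xi,-\xi)\}$, with the same moments up to total degree $q$, such that $\Pi_1$ gives mass $1/4$ to each of $\pm(\xi,-\xi)$ and
\[
\int(z_1+z_2)\,d\Pi_j(\z)\le13q^2\xi^2,\qquad j=0,1 .
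\]
\end{lemma}

\noindent{\bf Proof.} We use Markov's inequality $\sup_{[0,1]}|p'|\le2q^2\sup_{[0,1]}|p|$, valid for polynomials of degree at most $q$. Let $\mathcal T=\{\z\in[0,1]^2:\max(z_1,z_2)\ge1/(4q^2)\}$. Consider a polynomial $p$ on $\mathbb R^2$ of total degree at most $q$, with $p(0)=0$ and $|p(\z)|\le(z_1+z_2)/2$ on $\mathcal T$. Denote by $p_r$ its homogeneous part of degree $r$.

Fix $\z\in[0,1]^2$ with $\max(z_1,z_2)=1$. The polynomial $t\mapsto p(t\z)/(t(z_1+z_2))$ is bounded by $1/2$ on $[1/(4q^2),1]$. By Markov's inequality, its supremum norm $b$ on $[0,1]$ satisfies $b\le1/2+b/2$, so that $b\le1$. Hence $|p|\le2$ on $[0,1]^2$. Differentiating the same polynomial at $0$ gives $|p_2(\z)|\le2q^2(z_1+z_2)$, and therefore
\[
|p_2(1,-1)|=|2p_2(1,0)+2p_2(0,1)-p_2(1,1)|\le12q^2 .
\]
Repeated use of Markov's inequality in each variable gives $|\partial_1^i\partial_2^jp(0)|\le2(2q^2)^{i+j}$, whence $|p_r(1,-1)|\le2(4q^2)^r/r!$. Set $\mathcal L(p)=\{p(\xi,-\xi)+p(-\xi,\xi)\}/2$. The odd degrees cancel and $4q^2\xi\le1/(4q)$, so that
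\[
|\mathcal L(p)|\le12q^2\xi^2+2\sum_{r\ge4}\frac{(4q^2\xi)^r}{r!}\le12q^2\xi^2+\frac{(4q^2\xi)^4}{8}\le13q^2\xi^2 .
\]
Thus $p/(z_1+z_2)\mapsto\mathcal L(p)$ is a linear form of norm at most $26q^2\xi^2$ on a space of continuous functions on $\mathcal T$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\Gamma=\Gamma_+-\Gamma_-$ on $\mathcal T$ with
\[
\int(z_1+z_2)\,d|\Gamma|\le26q^2\xi^2\qquad\mbox{and}\qquad\int p\,d\Gamma=\mathcal L(p)
\]
for all $p$ of degree at most $q$ vanishing at $0$. Its mass satisfies $|\Gamma|(\mathcal T)\le104q^4\xi^2\le1$. Let $\Pi_0$ be $\Gamma_+/2$, and let $\Pi_1$ be $\Gamma_-/2$ plus the two atoms of mass $1/4$, each completed to a probability by an atom at $0$. These measures have the required properties. \hfill$\Box$

\medskip
We may assume that $C\equiv\tau$, since data with any other censoring law on $[0,\tau]$ can be generated by censoring again. By $(P.1)$, there are $y_1,y_2\in[0,\tau]$ and $y_3,y_4>\tau$ at which $\psi$ takes values $\mu+s$, $\mu-s$, $\mu'+s'$ and $\mu'-s'$, with $s,s'>0$. Set
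\[
c_1=(\mu'-\mu)/s,\qquad c_2=s'/s,\qquad w_0=1/\{4(1+|c_1|+c_2)\}.
\]
Given measurable functions $(\theta,w,v)$ of $\x$ with $|\theta|\le1/2$ and $|v|\le w\le2w_0$, put $u=\theta-c_1w-c_2v$. Conditionally on $\X=\x$, let $Y$ take the values $y_1,\dots,y_4$ with probabilities
\[
\frac{1-w+u}2,\qquad\frac{1-w-u}2,\qquad\frac{w+v}2,\qquad\frac{w-v}2 .
\]
Then $m_\psi=\mu+s\theta$ and $F(\tau)=\int w$, and the law of the observations depends only on $(w,u)$.

Let $\phi(\x)=\prod_l\phi_0(x_l)$, where $\phi_0\ne0$ is infinitely differentiable, compactly supported in $(0,1)$, bounded by $1$, and has integral $0$. Write $\phi_I$ for $\phi$ transported to a cube $I$ of side $h$, with its height unchanged. We shall take $\theta=\sum_Ia_I\phi_I$ over disjoint cubes. If $\max|a_I|/h^k$ is below a small constant, then $|\theta|\le1/2$ and $m_\psi\in\Sigma(k,2)$. Since $d\ge2$, each $\phi_I$ is orthogonal to all additive functions, so that $\Delta(m_\psi)=s\|\theta\|$.

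The quantity $\mathcal E_n(\pi,r)$ is nonincreasing in $r$, and $r_n(\pi)$ is at most three times its largest term. It is therefore enough to show that, for some $c>0$,
\begin{align}
&\mathcal E_n\big(\pi,c\,n^{-2k/(4k+d)}\big)\ge1-\alpha,\label{L1}\\
&\mathcal E_n\big(\pi,c\,\pi^{(2k+d)/(2k+2d)}\big)\ge1-\alpha\quad\mbox{if }\pi>0,\label{L2}\\
&\mathcal E_n\big(\pi,c\,\sigma_n(\pi)\big)\ge1-\alpha\quad\mbox{if $\sigma_n(\pi)$ is the largest term of }r_n(\pi).\label{L3}
\end{align}
Below, $c_0>0$ is a sufficiently small constant.

\medskip\noindent{\bf Proof of (\ref{L1}):} This is Ingster's argument. Let $r=n^{-2k/(4k+d)}$, and partition $[0,1]^d$ into cubes of side $h=1/\lceil r^{-1/k}\rceil$. Take $w=v=0$ and $\theta=c_0r\sum_I\epsilon_I\phi_I$, with independent uniform signs $\epsilon_I$. Then $\Delta(m_\psi)=sc_0r\|\phi\|$. If $\theta'$ is an independent copy of $\theta$, the likelihood ratio of this mixture with respect to $\theta=0$ has second moment
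\[
E\Big(1+\int\theta\theta'\Big)^n\le\cosh(nc_0^2r^2h^d)^{h^{-d}}\le\exp(n^2c_0^4r^4h^d/2)\le\exp(c_0^4/2).
\]
The total variation distance is thus at most $\alpha$ when $c_0$ is small.

\medskip\noindent{\bf Proof of (\ref{L2}):} Take a single cube $I$ of side $h=\pi^{1/(k+d)}$, with $\theta=c_0h^k\phi_I$ and $w=|\theta|/c_2$. For small $c_0$, we have $w\le2w_0$ and $\int w\le\pi$. The triples $(\theta,w,0)$ and $(0,w,-\theta/c_2)$ give the same $(w,u)$, and so the same observations. The second satisfies $H_0$, while the first has $\Delta(m_\psi)=sc_0\|\phi\|h^{k+d/2}$.

\medskip\noindent{\bf Proof of (\ref{L3}):} Let $r=\sigma_n(\pi)$, and partition $[0,1]^d$ into cubes of side $h=1/\lceil r^{-1/k}\rceil$. For a constant $\kappa_1$ to be chosen, set
\[
t=\max\{1,\pi_n/\pi\},\quad L=\log(et),\quad q=\Big\lceil\frac{\kappa_1\log n}{L}\Big\rceil,\quad
W=\begin{cases}1,&\pi<\pi_n,\\ (r\log n)^2/\pi,&\pi\ge\pi_n.\end{cases}
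\]
In each of the two cases, (\ref{sigma}) gives
\begin{equation}\label{param}
W\le1,\qquad q^2r^2/W\le(\kappa_1+1)^2\pi,\qquad nh^dW\le(L^2/t)^{d/(2k)}\log n .
\end{equation}
For the last bound, use $r\le(\log n/n)^{k/d}L/\sqrt t$ if $\pi<\pi_n$, and $r^{2+d/k}=\pi/(n\log n)$ otherwise.

Put $\xi=c_0r/W$. If $\pi<\pi_n$, then $r/W\le\sqrt{\pi_n}$. Otherwise $r\le n^{-k/(2k+d)}$, and (\ref{pirho}) gives $r/W\le\pi/r\le r^{\nu/2}$. Hence $r$ and $\xi$ are bounded by a fixed negative power of $n$. Since $q\le(\kappa_1+1)\log n$, Lemma \ref{priors} applies for large $n$.

Under prior $j\in\{0,1\}$, draw $\z$ from $\Pi_j$, independently for each cube $I$. On that cube, set $w=w_0W(z_1+z_2)$, $\zeta=w_0W(z_1-z_2)\phi_I$ and
\[
(\theta,v)=\begin{cases}(0,-\zeta),&\z\in[0,1]^2,\\(c_2\zeta,0),&\z=\pm(\xi,-\xi).\end{cases}
\]
In both cases $|v|\le w\le2w_0$ and $u=c_2\zeta-c_1w$. In the second case $\theta=\pm2c_2w_0c_0r\phi_I$, so that $(C.4)$ holds for small $c_0$.

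Under prior $0$, $m_\psi$ is constant. Under prior $1$, each cube is in the second case with probability $1/2$. With probability tending to one, at least a quarter of the cubes are, and then $\Delta(m_\psi)\ge sc_2w_0c_0\|\phi\|r$. Under either prior, by (\ref{param}), the mean of $F(\tau)$ is at most
\[
13Wq^2\xi^2\le13c_0^2(\kappa_1+1)^2\pi .
\]
Once $\kappa_1$ is fixed, we take $c_0$ so small that $F(\tau)>\pi$ has probability at most $\alpha/4$ under each prior.

It remains to show that the total variation distance between the two mixtures tends to $0$. Condition on the cubes to which $\X_1,\dots,\X_n$ belong, whose law is the same for both. The groups of observations in different cubes are then independent. Given $\z$, an observation in $I$ has law $Q_0+R_\z$, where $Q_0$ is a probability and the signed measure $R_\z$ is linear in $\z$. The variation norm of $R_\z$ is at most $2w+\sup|u|\le W$.

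If $I$ contains $n_I$ observations, expand $(Q_0+R_\z)^{\otimes n_I}$. The terms with at most $q$ factors $R_\z$ have the same integral under $\Pi_0$ and $\Pi_1$. The contribution of $I$ to the distance is thus at most $\sum_{i>q}\binom{n_I}{i}W^i$. As $E\binom{n_I}{i}=\binom nih^{di}\le(enh^d/i)^i$, the whole distance is at most
\[
h^{-d}\sum_{i>q}\Big(\frac{enh^dW}{q}\Big)^i .
\]
Recall that $t=e^{L-1}$ and $L\ge1$. By (\ref{param}), we can fix $\kappa_1\ge12k/d$, depending only on $k$ and $d$, such that
\[
\frac{enh^dW}{q}\le\frac{eL}{\kappa_1}\Big(\frac{L^2}{t}\Big)^{d/(2k)}\le\frac12e^{-dL/(4k)} .
\]
The sum is then at most $e^{-dLq/(4k)}\le n^{-3}$. Moreover $h^{-d}\lesssim n^2$, because $r\ge n^{-2k/(4k+d)}$. The two error probabilities of any test therefore add up to at least $1-\alpha/2-o(1)$, uniformly in $\pi$, which proves (\ref{L3}). \hfill$\Box$

\section{Proof of Theorem \ref{upper}}

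Two standard facts will be used. First, let $u\in\Sigma(k,M')$ with $M'\lesssim1$. By Taylor's formula, $u$ is within $\mathcal O(t^k)$ of a polynomial of degree at most $k_0$ on each cube of side $t\le1$. The equivalence of norms on polynomials gives $\|u\|_\infty\lesssim t^k+t^{-d/2}\|u\|$, and optimizing in $t$ yields
\begin{equation}\label{GN}
\|u\|_\infty\lesssim\|u\|^{1-\nu/2}.
\end{equation}
Second, a univariate $k$-H\"older ball has $\varepsilon$-entropy $\mathcal O(\varepsilon^{-1/k})$ in the supremum norm (\citet{KT}). An additive function is determined by its restrictions to the coordinate axes. Hence, since $d\ge2$,
\begin{equation}\label{entropy}
n^{-k/(2k+1)}\le\rho\qquad\mbox{and}\qquad\log|\mathcal N|\lesssim n^{1/(2k+1)}\le n\rho^2 .
\end{equation}

The three Poisson numbers exceed $n_1$ with probability $o(1)$, so we may treat the last three blocks as independent Poisson samples. Let $\tilde G=\max\{\hat G,g_0\}$. By $(C.1)$, given the second block,
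\begin{equation}\label{decomp}
E(V\mid\X=\x)=m_\psi(\x)+b(\x)+\varepsilon(\x),
\end{equation}
where
\begin{align*}
b(\x)&=-E\big(\psi(Y)\I_{\{Y>\tau\}}\mid\X=\x\big),\\
\varepsilon(\x)&=E\Big(\psi(Y)\I_{\{Y\le\tau\}}\Big\{\frac{G(Y-)}{\tilde G(Y-)}-1\Big\}\,\Big|\,\X=\x\Big).
\end{align*}
Note that $|b|\le w$. Set $g=f\,(m_\psi-\hat a)$ and $R=\max\{\|g\|,\rho\}$. The function $g$ belongs to a H\"older ball of radius $\lesssim1$. We shall show that, uniformly over the laws considered,
\begin{align}
&P\big(F(\tau)\le\hat\pi\mbox{ and }\rho\lesssim r_n(F(\tau))\big)\ge1-\alpha/4,\label{U1}\\
&P\big(\|\varepsilon\|^2\le(\log n)^2/n\big)\to1 .\label{U2}
\end{align}
On these two events, we have $\|\varepsilon\|\le\rho$, and we shall show that
\begin{align}
&R\lesssim\rho\ \mbox{ with probability tending to one, under }H_0,\label{U3}\\
&ES_n\lesssim R^2\qquad\mbox{and}\qquad\tfrac12\|g\|^2-ES_n\lesssim R^2(\rho/R)^\nu,\label{U4}\\
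&{\rm Var}\,S_n\lesssim R^4(\rho/R)^\nu.\label{U5}
\end{align}
The moments in (\ref{U4}) and (\ref{U5}) are conditional on the first three blocks.

These statements imply the theorem. Under $H_0$, they give $ES_n\lesssim\rho^2$ and ${\rm Var}\,S_n\lesssim\rho^4$. By Chebyshev's inequality, the conditional probability of rejection is then at most $\alpha/2$ for $\kappa'$ large. Under the alternative, $\|g\|\ge\Delta(m_\psi)/M\gtrsim c'\rho$, because $\hat a$ is additive. For $c'$ large, we get $R=\|g\|$ and $ES_n\ge R^2/4\ge2\kappa'\rho^2$. The conditional probability of acceptance is then at most $64\,{\rm Var}\,S_n/R^4\le\alpha/2$. In both cases the excluded events have probability at most $\alpha/4+o(1)$.

\medskip\noindent{\bf Proof of (\ref{U1}):} The count $J$ is binomial with parameters $n_1$ and $p=G(\tau-)F(\tau)\ge g_0F(\tau)$. Since $E\{n_1p/(J+1)\}\le1$, we have $P(\hat\pi<F(\tau))\le\alpha/8$. Also $J+1\le8(n_1p+1)/\alpha$ with probability at least $1-\alpha/8$. Thus, with probability at least $1-\alpha/4$,
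\[
F(\tau)\le\hat\pi\lesssim\max\{F(\tau),1/n\}.
\]
If $F(\tau)\ge1/n$, we conclude because $r_n(\pi)/\pi$ is nonincreasing. Otherwise, $\rho\le n^{-2k/(4k+d)}+2\sqrt{\hat\pi}\lesssim n^{-2k/(4k+d)}$.

\medskip\noindent{\bf Proof of (\ref{U2}):} Let $Z^*$ be the largest $Z_i$ of the second block, and $\mathcal R(t)$ the number of its subjects with $Z_i\ge t$. For $t<\tau$, the process $\hat G(t)/G(t\wedge Z^*)-1$ is a centered martingale with predictable variation
\[
\int_0^t\Big(\frac{\hat G(s-)}{G(s)}\Big)^2\frac{\I_{\{\mathcal R(s)>0\}}}{\mathcal R(s)}\,d(-\log G)(s)
\]
(see \citet{Gill}). For $s\le t$, both $E\{\I_{\{\mathcal R(s)>0\}}/\mathcal R(s)\}$ and $P(Z^*<t)$ are at most $2/\{n_1P(Z\ge t)\}$. Since $G\ge g_0$ on $[0,\tau)$, letting $t\uparrow y$ gives
\[
E\big(\hat G(y-)-G(y-)\big)^2\lesssim\min\Big\{1,\frac1{nF(y-)}\Big\},\qquad y\le\tau .
\]
The variable $F(Y-)$ is stochastically at least as large as a uniform one. By Jensen's inequality and $(F.1)$,
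\[
E\|\varepsilon\|^2\lesssim\int_0^1\min\{1,1/(nu)\}\,du\lesssim\frac{\log n}{n},
\]
and (\ref{U2}) follows.

\medskip\noindent{\bf Proof of (\ref{U3}):} Under $H_0$, some $a_0\in\mathcal N$ has $\|a_0-m_\psi\|_\infty\le\rho$. For $a\in\mathcal N$, put $u=a-a_0$ and $U=(V-a(\X))^2-(V-a_0(\X))^2$. Then $|U|\lesssim|u(\X)|\lesssim1$. By (\ref{decomp}) and $\int f|b|\le F(\tau)\le\hat\pi$,
\[
EU=\int fu^2-2\int fu\,(m_\psi-a_0+\varepsilon+b)\ge\frac{\|u\|^2}{M}-4M\rho\|u\|-2\hat\pi\|u\|_\infty .
\]
By (\ref{pirho}) and (\ref{GN}), $\hat\pi\|u\|_\infty\lesssim\|u\|^2(\rho/\|u\|)^{1+\nu/2}$. Hence $EU\ge\|u\|^2/(2M)$ whenever $\|u\|\ge\kappa_2\rho$, for a large constant $\kappa_2$. For such an $a$, the event $\hat a=a$ requires the empirical mean of $U$ to be nonpositive. By Bernstein's inequality, this has probability at most $\exp(-c_3n\kappa_2^2\rho^2)$, with $c_3>0$ free of $\kappa_2$. For $\kappa_2$ large, a union bound and (\ref{entropy}) give (\ref{U3}).

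\medskip\noindent{\bf Proof of (\ref{U4}):} Write $\langle x_I\rangle=D^{-1}\sum_Ix_I$ and $w_I=D\int_Ifw$, so that $w_I\le M$ and $\langle w_I\rangle\le\hat\pi$. By (\ref{decomp}), the common mean of $\hat\theta_I$ and $\hat\theta'_I$ is $\theta_I=\gamma_I+\beta_I+\varepsilon_I$. Its three terms are the integrals over $I$ of $D\Phi_I$ against $g$, $fb$ and $f\varepsilon$. Bessel's inequality, Taylor's formula and $\sup|\Phi_I|\lesssim1$ give
\begin{equation}\label{coef}
0\le\|g\|^2-\langle|\gamma_I|^2\rangle\lesssim\rho^2,\quad|\gamma_I|\le\|g\|_\infty,\quad|\beta_I|\lesssim w_I,\quad\langle|\varepsilon_I|^2\rangle\lesssim\frac{(\log n)^2}{n}.
\end{equation}
The count $K_I$ is Poisson with mean $\lambda z_I$, where $z_I=G(\tau-)w_I/A\le q^2$. Therefore $\omega_I:=E\,\Omega(K_I)$ equals $e^{-z_I}$ if $\lambda\ge1$, and $e^{-\lambda z_I}P_q(z_I)$ if $\lambda<1$. For $z=q^2\sin^2x$,
\[
P_q(z)=\frac{\sin^2(qx)}{q^2\sin^2x}=1-\frac2{q^2}\sum_{i,j=1}^q\sin^2((i-j)x).
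\]
As $|\sin(jx)|\le|j\sin x|$ for integers $j$, it follows that $\max\{0,1-z/3\}\le P_q(z)\le\min\{1,1/z\}$ on $[0,q^2]$. In both cases, we obtain
\[
0\le\omega_I\le1,\qquad\omega_Iw_I\le A/g_0,\qquad1-\omega_I\le2w_I/A .
\]
In particular, $\langle\omega_I|\beta_I+\varepsilon_I|^2\rangle\lesssim A\hat\pi+\rho^2\lesssim\rho^2$. Since $ES_n=\langle\omega_I|\theta_I|^2\rangle$, this proves the first part of (\ref{U4}). For the second part, the inequality $|\theta_I|^2\ge|\gamma_I|^2/2-|\beta_I+\varepsilon_I|^2$ gives
\[
\tfrac12\|g\|^2-ES_n\lesssim\rho^2+\langle(1-\omega_I)|\gamma_I|^2\rangle\lesssim\rho^2+\|g\|_\infty^2\,\hat\pi/A .
\]
By (\ref{pirho}), $\hat\pi/A\le\hat\pi^2/\rho^2\le\rho^\nu$. By (\ref{GN}), $\|g\|_\infty^2\lesssim R^{2-\nu}$. The right side is thus $\lesssim R^{2-\nu}\rho^\nu$, as required.

\medskip\noindent{\bf Proof of (\ref{U5}):} Since $\rho\le3$, we have $h^k\asymp\rho$, and so
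\begin{equation}\label{noise}
\frac1{DN^2}\lesssim n^{-2}\rho^{-d/k}\le\rho^4 .
\end{equation}
Set $v_I=E\,\Omega(K_I)^2$, and note that $\nu<d/k$. We claim that, for a suitable choice of $\kappa$,
\begin{equation}\label{second}
\langle v_I\rangle\le2,\qquad\frac{\langle v_Iw_I^4\rangle}{D}\lesssim\rho^4,\qquad\max_Iv_I\lesssim\min\big\{\rho^{\nu-d/k},\,n^{d/(4k+d)}\big\}.
\end{equation}
The terms of (\ref{stat}) are independent, and $E|\hat\theta_I-\theta_I|^2\lesssim1/N$. Consequently,
\[
{\rm Var}\,S_n\lesssim\frac1D\Big\langle v_I\big(N^{-2}+w_I^4+|\gamma_I|^4+|\varepsilon_I|^4\big)\Big\rangle .
\]
By (\ref{noise}) and (\ref{second}), the first two terms contribute $\lesssim\rho^4$. By (\ref{GN}) and (\ref{coef}), the third contributes
\[
\lesssim\rho^{d/k}\,\rho^{\nu-d/k}\,\|g\|_\infty^2\|g\|^2\lesssim R^{4-\nu}\rho^\nu .
\]
The fourth contributes at most
\[
\max_Iv_I\,\langle|\varepsilon_I|^2\rangle^2\lesssim n^{d/(4k+d)-2}(\log n)^4\lesssim n^{-8k/(4k+d)}\le\rho^4 .
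\]
This proves (\ref{U5}), subject to the claim.

\medskip\noindent{\em Proof of (\ref{second}).} If $\lambda\ge1$, then $0\le\Omega\le1$ and $v_I\le e^{-z_I}$. The first and third bounds are immediate. Moreover $v_Iw_I^2\lesssim A^2$, so that $\langle v_Iw_I^4\rangle/D\lesssim A^2\langle w_I\rangle^2\lesssim\rho^4$.

Now let $\lambda<1$. Then $N\rho^2<\hat\pi\le1$. With constants free of $\kappa$, this and (\ref{pirho}) give
\begin{equation}\label{small}
\rho\lesssim n^{-k/(2k+d)}\qquad\mbox{and}\qquad N\hat\pi\le\rho^\nu .
\end{equation}
From the formula $\mathsf T_q^{(j)}(1)=\prod_{i=0}^{j-1}(q^2-i^2)/(2i+1)$, the coefficient of $z^j$ in $P_q$ has modulus at most $2\cdot4^j/(2j+2)!\le(j!)^{-2}$, and it vanishes for $j\ge q$. Hence $\Omega(0)=1$ and
\[
|\Omega(j)|\le B\,2^{-j},\qquad\mbox{where }B=\max_{0\le j<q}\frac{(2/\lambda)^j}{j!}.
\]
We show that $\log B\lesssim\kappa^{-1/2}\log n$, again with a constant free of $\kappa$.

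If $\hat\pi\ge\pi_n$, then $\rho^{2+d/k}\ge\hat\pi/(n\log n)$. Thus $\lambda\gtrsim\kappa/\log n$, and it suffices to use $B\le e^{2/\lambda}$.

If $\hat\pi<\pi_n$, put $t=\pi_n/\hat\pi$, $L=\log(et)$ and $Q=\sqrt{M/A}>q-1$. By (\ref{sigma}),
\[
Q\le\sqrt{M/\kappa}\,\max\{1,\log n/L\}.
\]
When $L\ge\log n$, this gives $q=1$ and $B=1$. When $L<\log n$, we have $Q\le\log n$ and $\rho\ge\sqrt{\hat\pi}/\log n$, so that $N\gtrsim t^{-d/(2k)}\log n$. Since $2/\lambda\le Q^2/N$, we get $B\le e^Q\max\{1,Q/N\}^Q$. Therefore $\log B\lesssim QL\lesssim\kappa^{-1/2}\log n$.

In view of (\ref{small}), we can now fix $\kappa$, depending only on $k$, $d$ and $M$, such that for large $n$
\[
B^2\le\min\big\{\rho^{-\nu},\,\rho^{-1},\,\rho^{\nu-d/k},\,n^{d/(4k+d)}\big\}.
\]
This gives the third bound in (\ref{second}). Next, $v_I\le1+B^2P(K_I\ge1)\le1+B^2Nw_I$, so that $\langle v_I\rangle\le1+B^2N\hat\pi\le2$. Finally,
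\[
v_I\le B^2E\,4^{-K_I}\le B^2\exp(-3g_0Nw_I/4),
\]
whence $v_Iw_I^4\lesssim B^2N^{-2}w_I^2\lesssim B^2N^{-2}w_I$. As $\hat\pi\le\rho$, we conclude from (\ref{noise}) that $\langle v_Iw_I^4\rangle/D\lesssim B^2\hat\pi/(DN^2)\lesssim\rho^4$. \hfill$\Box$

\section{Proof of Corollary \ref{cor}}

The first statement follows from Theorem \ref{upper} and from Theorem \ref{lower} with $C\equiv\tau$. Put $r_0=n^{-2k/(4k+d)}$. The second term of (\ref{rate}) is $\mathcal O(r_0)$ exactly when $\pi=\mathcal O(p_1)$, where $p_1=r_0^{(2k+2d)/(2k+d)}$. With $\gamma=\min\{1/4,k/(2k+d)\}$, (\ref{sigma}) gives
\[
\tfrac14(\pi'/\pi)^\gamma\le\sigma_n(\pi')/\sigma_n(\pi)\le(\pi'/\pi)^{1/2},\qquad0<\pi\le\pi' .
\]
Hence $\sigma_n(\pi)=\mathcal O(r_0)$ exactly when $\pi=\mathcal O(p_2)$, for any $p_2$ with $\sigma_n(p_2)\asymp r_0$. By substitution in (\ref{sigma}), we may take
\[
p_2=\begin{cases}
n^{-d/(4k+d)}\log n,&d<4k,\\
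n^{-1/2}(\log n/\log\log n)^2,&d=4k,\\
r_0^2,&d>4k.
\end{cases}
\]
For large $n$, the first of these values exceeds $\pi_n$ and the other two are below it. If $d\ge4k$, then $p_2=o(p_1)$. If $d<4k$, then $p_2=o(p_1)$ when $d(2k+d)>4k(k+d)$, that is, when $d>(1+\sqrt5)k$, and $p_1\le p_2$ otherwise. Thus $\min\{p_1,p_2\}=\bar\pi_n$ for large $n$.

If $p_2=o(p_1)$, then $\sigma_n(p_1)/r_0\to\infty$, so that $\sigma_n$ dominates the other two terms at $\pi=p_1$. If $p_1\le p_2$, then $\sigma_n(\pi)\lesssim r_0$ for $\pi\le p_1$. For $\pi\ge p_1$, we then have $\sigma_n(\pi)\lesssim r_0(\pi/p_1)^{1/2}\le\pi^{(2k+d)/(2k+2d)}$. This proves the last statement. \hfill$\Box$

\end{document}
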